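\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.6in,9.3in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Descend}{\texttt{Descend}}
\setlist{itemsep=0mm,topsep=1mm}

\title{Leader Election Despite Duplication:\\
The Tight Range in $\Delta$-Regular, $\Delta$-Connected Networks for $\Delta\ge5$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A rational agent that wants to be elected leader may pretend to be several agents.
Afek, Rafaeli and Sulamy showed that if the agents know only that their number lies in
$[\alpha,\beta]$, Leader Election has an equilibrium only for $\beta\le\alpha+1$. They
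state this bound for rings and for general graphs, and their proof requires a fair election.

We show that an election that depends on the topology can tolerate far more uncertainty.
We consider a single cheater in a synchronous network that is known to be $\Delta$-regular
and $\Delta$-vertex-connected, where $\alpha$ is a possible size of such a network. Rings
are the case $\Delta=2$. For every $\Delta\ge5$ we prove that an ex-post equilibrium exists
if and only if $\beta\le2\alpha-3$. The algorithm uses no cryptography and no trusted agent.
Under a uniform prior on the size, with $\alpha\ge16$ and a large id space, its range is
optimal up to an additive constant, whatever the prior on the topology. For $\Delta=3$ and
$\Delta=4$ we give equilibria up to $\frac53(\alpha-1)$ and $\frac74(\alpha-1)$. For
$\Delta=3$ we also prove that the factor two is out of reach: there is no ex-post
equilibrium once $\beta\ge1.99\alpha+344$.
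\end{abstract}

\section{Introduction}

When the participants of a distributed algorithm do not know how many they are, any one of
them can invent more. Afek, Rafaeli and Sulamy~\cite{ARS} asked how accurately rational
agents must know the network size $n$ so that such \emph{duplication} does not pay. They
call a problem \emph{$f$-bound} if, given $\alpha\le n\le\beta$, equilibrium is possible
up to $\beta=f(\alpha)$ and no further.

Leader Election is the most demanding problem in their classification. It is
$(\alpha+1)$-bound, so the agents must know $n$ almost exactly. The reason is that in a
fair election every identity is a lottery ticket, and one extra identity nearly doubles a
cheater's chance. The bound is stated for general graphs too, on the ground that an
equilibrium for Leader Election has to be fair.

In a ring all positions look alike, and there is nothing but the identities to base an
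election on. In other networks duplication leaves a trace, since all the fake agents sit
behind the few edges of the cheater. In this paper we determine how much this trace is worth.
Rings are exactly the $2$-regular, $2$-connected graphs, and we study the $\Delta$-regular,
$\Delta$-connected graphs for $\Delta\ge3$. This family contains hypercubes and tori, and
also graphs with linear diameter and many minimum cuts.

Our main result is that for $\Delta\ge5$ the range grows from $\alpha+1$ to $2\alpha-3$.
The equilibrium is \emph{ex post}: it holds even against a cheater that knows the whole
network in advance. It therefore holds under every prior, and it does not need the
assumption of~\cite{ARS} that a cheater commits to its duplication at the start. At
$\beta=2\alpha-2$ no ex-post equilibrium exists.

The agents cannot simply reject networks with suspicious cuts, because every network in the
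family may be real, and in some of them every agent is a suspect. We arrange the relevant
cuts in a tree whose leaves are the agents. Duplication then replaces a leaf by a subtree.
If the tree had a fixed root, a random descent from the root would do. But the agents must
choose a starting point from the tree itself, and a cheater that owns nearly half of the
leaves can pull that point toward itself. We overcome this in two steps. First, we design a
descent in which any duplication divides the cheater's chance by at least three. Second, we
choose the starting point so that it can be profitably pulled to at most two other places,
and we give each of those places a third of the probability in advance.

Table~\ref{tbl} lists the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|}
\hline
Degree & Notion & Equilibrium when & No equilibrium when\\ \hline
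$\Delta=2$~\cite{ARS} & uniform prior & $\beta\le\alpha+1$ & $\beta\ge\alpha+2$\\ \hline
$\Delta=3$ & ex post & $\beta\le\frac53(\alpha-1)$
  & $\beta\ge\min\{2\alpha-2,\ \frac{173}{87}\alpha+344\}$\\ \hline
$\Delta=4$ & ex post & $\beta\le\frac74(\alpha-1)$ & $\beta\ge2\alpha-2$\\ \hline
$\Delta\ge5$ & ex post & $\beta\le2\alpha-3$ & $\beta\ge2\alpha-2$\\ \hline
$\Delta\ge5$ & uniform prior & $\beta\le2\alpha-3$ & $\beta\ge2\alpha+6$ and $\alpha\ge16$\\ \hline
\end{tabular}
\caption{Leader Election in networks known to be $\Delta$-regular and $\Delta$-connected,
where $\alpha$ is a possible size of such a network.}
\label{tbl}
\end{table}

\subsection{Related Work}

Leader Election with rational agents was introduced by Abraham, Dolev and
Halpern~\cite{ADH} and studied further, for known $n$, in~\cite{AGLS,YM}. Duplication is the
Sybil attack of Douceur~\cite{Dou}. The closest work to ours is~\cite{ARS}, from which we
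take the model and the idea of a cheater that emulates half of a network. Its later
version~\cite{AMRS} gives the condition $\beta\le\alpha+1$ for a uniform prior and
$\beta=\alpha$ for a geometric prior. Bank, Sulamy and Waserman~\cite{BSW} obtain a wider
range for fair elections when ids are so scarce that a fake id may collide with a real one.
Our algorithms do not rely on collisions.

The observation that fake identities lie behind a small cut is the basis of
SybilGuard~\cite{YKGF} and of the false-name-proof policies of Conitzer et al.~\cite{CILMW}.
Both take the viewpoint of nodes that are known to be genuine, and we have no such nodes.
Scoring a candidate by data that it cannot affect is the principle of impartial
selection~\cite{AFPT,BDT}, where the agents are fixed and lie about edges.

We use two standard tools. Our tree of cuts is a simple relative of the representation of
all minimum cuts in~\cite{DKL}. Our shared coin is replicated secret sharing~\cite{ISN},
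under the condition of Hirt and Maurer~\cite{HM} that no two suspect sets cover all the
participants.

\section{Model}

Let $\G_\Delta$ be the family of simple, $\Delta$-regular, $\Delta$-vertex-connected graphs,
and let $\G_\Delta[\alpha,\beta]$ consist of those with between $\alpha$ and $\beta$ nodes.
We call $n$ \emph{feasible} if $\G_\Delta$ has a graph with $n$ nodes. This happens exactly
when $n\ge\Delta+1$ and $n\Delta$ is even~\cite{Har}. From now on, $\Delta\ge3$, $\alpha$ is
feasible, and $\beta\ge\alpha$.

The agents are the nodes of a graph in $\G_\Delta[\alpha,\beta]$. They start together and
communicate in synchronous rounds over private links, through numbered ports. They have
private coins and unlimited computational power. Each agent knows $\Delta,\alpha,\beta$ and
its own id. The ids are distinct elements of $\{1,\dots,L\}$, where $L\ge6\beta^2$. For the
ex-post results $L\ge\beta$ is enough.

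\subsection{Leader Election and Equilibrium}

Each agent outputs $0$, $1$ or $\bot$. The output vector is \emph{legal} if one agent, the
leader, outputs $1$ and all the others output $0$. When all agents follow an algorithm, it
must produce a legal output with probability $1$ on every graph in
$\G_\Delta[\alpha,\beta]$. An agent has utility $1$ if the output is legal and it is the
leader, and utility $0$ otherwise. Agents that prefer not to lead are treated in
Section~\ref{sec:bounds}. As in~\cite{ARS}, only one agent deviates, and an agent that
detects a deviation outputs $\bot$. The other agents are called \emph{honest}.

\begin{definition}[Ex-Post Equilibrium]
An algorithm is an \emph{ex-post equilibrium} if, for every graph in
$\G_\Delta[\alpha,\beta]$ with any ids and port numbers, no agent has a strategy that
increases its expected utility. The strategy may depend on the graph, the ids and the ports,
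but not on the private coins of other agents.
\end{definition}

\begin{definition}[Uniform Prior]
Under a \emph{uniform prior}, an agent believes that $n$ is uniform over the feasible sizes
in $[\alpha,\beta]$, that the graph is drawn from some distribution $\sigma_n$ on the
$n$-node graphs in $\G_\Delta$, and that its position, the ids and the port numbers are
uniformly random. An algorithm is an equilibrium under this prior if no agent, given its own
id, has a strategy that increases its expected utility.
\end{definition}

The second notion is the $(\alpha,\beta)$-Knowledge of~\cite{ARS}, with the distribution of
the topology left arbitrary. The first notion implies the second by averaging. Both cover
deviations that begin in a later round, since a strategy may follow the algorithm until then.

\subsection{Duplication}

For a nonempty set $S$ of nodes of $G$, let $G/S$ be obtained by deleting the edges inside
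$S$ and merging $S$ into one node $s$, keeping any parallel edges.

\begin{definition}[Forgeable Set]
A set $S$ of nodes of $G\in\G_\Delta$ is \emph{forgeable} if $G/S\in\G_\Delta$.
\end{definition}

In the network $G/S$, agent $s$ can emulate $S$, and the honest agents then behave exactly as
they would in $G$. Forgeable sets arise from the following operation. To \emph{glue} $H$ at
$s$ to $H'$ at $s'$, take the disjoint union of $H-s$ and $H'-s'$ and add a perfect matching
between the neighbors of $s$ and the neighbors of $s'$.

\begin{lemma}\label{lem:glue}
Gluing two graphs of $\G_\Delta$ gives a graph of $\G_\Delta$ in which both sides are
forgeable.
\end{lemma}
\begin{proof}
The result is simple and $\Delta$-regular, and contracting a side gives back $H$ or $H'$.
Delete a set $Z$ of at most $\Delta-1$ nodes. If $Z$ meets both sides, each side loses at
most $\Delta-2$ nodes and stays connected, and some matching edge survives. Otherwise, say
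$Z$ lies in $H-s$. Every remaining node of $H-s$ has a path to $s$ in $H-Z$, and this path
now leads into the connected graph $H'-s'$.
\end{proof}

\begin{definition}[Duplication-Proof Rule]
A \emph{rule} assigns to each $G\in\G_\Delta[\alpha,\beta]$ a probability distribution $p_G$
on its nodes, invariantly under isomorphism. It is \emph{duplication-proof} if
\begin{equation}\label{eq:dp}
p_G(S)\le p_{G/S}(s)
\end{equation}
whenever $S$ is forgeable and $G/S$ has at least $\alpha$ nodes.
\end{definition}

\section{Impossibility With a Wide Range}

\begin{lemma}\label{lem:nec}
If there is an ex-post equilibrium, then there is a duplication-proof rule.
\end{lemma}
\begin{proof}
Let $p_G(v)$ be the probability that $v$ is elected when the ids and port numbers of $G$ are
uniformly random. In $G/S$, let $s$ emulate $S$, with random port numbers and with random
distinct ids not used by the honest agents, and output $1$. Averaged over ids and ports, this
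strategy has utility $p_G(S)$, while following the algorithm has utility $p_{G/S}(s)$.
\end{proof}

In particular, fairness has to be given up. Gluing a graph of size $\alpha$ to the clique
$K_{\Delta+1}$ replaces one agent by $\Delta$ agents, and
$\Delta/(\alpha+\Delta-1)>1/\alpha$. So an algorithm that always elects a uniformly random
agent is not an ex-post equilibrium once $\beta\ge\alpha+\Delta-1$.

\subsection{Impossibility for Every Degree}

\begin{theorem}\label{thm:two}
If $\beta\ge2\alpha-2$, there is no ex-post equilibrium.
\end{theorem}
\begin{proof}
Suppose that $p$ is duplication-proof. Take $H\in\G_\Delta$ with $\alpha$ nodes, and a node
$s$ with $p_H(s)\le1/\alpha$. Glue two copies of $H$ at $s$. The result has $2\alpha-2$
nodes, and by~\eqref{eq:dp} each of its two sides has probability at most $1/\alpha<1/2$.
This is a contradiction.
\end{proof}

\subsection{A Stronger Impossibility for Degree Three}

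For $\Delta=3$ the obstacle appears earlier. We build a network with three agents whose
possible duplications, taken together, demand more probability than there is.

\begin{theorem}\label{thm:cubic}
If $\Delta=3$ and $\beta\ge\frac{173}{87}\alpha+344$, there is no ex-post equilibrium.
\end{theorem}
\begin{proof}
Suppose that $p$ is duplication-proof.

\emph{From graphs to trees.}
Let $\tau$ be a tree whose inner vertices all have degree $4$. For each inner vertex take a
copy of $K_4$, with one node for each incident tree edge. For each edge between two inner
vertices, glue at the two nodes that correspond to it, pairing their three edge ends by an
independent uniform bijection. The order of the gluings does not matter. By
Lemma~\ref{lem:glue}, the result is a random graph in $\G_3$ whose nodes are the leaves of
$\tau$. Let $p_\tau$ be the expectation of $p_G$ over this random graph. It is invariant
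under isomorphisms of trees.

Let $S$ be the set of leaves on one side of a tree edge, and let $\tau/S$ be the tree with
that side replaced by a leaf $s$. Performing the gluing of that edge last shows that $S$ is
forgeable and that $G/S$ is the random graph of $\tau/S$. Hence
\begin{equation}\label{eq:tree}
p_\tau(S)\le p_{\tau/S}(s)
\end{equation}
whenever both trees have between $\alpha$ and $\beta$ leaves.

\emph{Three leaves of low probability.}
Write $\bullet$ for a leaf and $\circ$ for a distinguished leaf. Write $[Z_1,Z_2,Z_3]$ for a
root with three subtrees, and $Z\,|\,Z'$ for the tree obtained by joining two roots by an
edge. Let $u$ be the least positive odd integer with $87u+69\ge\alpha$. Let $U$ be any
rooted tree of this ternary form with $u$ leaves, and let $W=[U,U,\bullet]$. Define
\[
A_1=[W,W,\circ],\qquad A_2=[W,\bullet,[U,U,\circ]],\qquad
A_3=[W,\bullet,[U,\bullet,[W,W,\circ]]].
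\]
These have $4u+3$, $4u+3$ and $7u+6$ leaves.

Let $J=[\bullet,\bullet,\bullet]$. The tree $[J,J,J]\,|\,[J,J,J]$ has $18$ leaves, and its
automorphisms act transitively on them. Remove one leaf and root the tree at its neighbor.
Replace the other $17$ leaves by six copies of $A_1$, six of $A_2$ and five of $A_3$, in
uniformly random order. Call the result $F$. It has $83u+66$ leaves.

Let $q_i$ be the expected probability, in $F\,|\,A_i$, of the leaf $\circ$ of the attached
copy of $A_i$. By transitivity, this tree with its attached copy is distributed, up to
isomorphism, as a uniformly random arrangement of the $18$ subtrees with a uniformly random
copy of $A_i$ singled out. Therefore $q_1\le\frac17$, $q_2\le\frac17$ and $q_3\le\frac16$.

\emph{Three competing agents.}
Let $F'$ be an independent copy of $F$, and consider the tree
\[
\tau=[F,W,s_1]\ \big|\ [\,U,\,s_2,\,[F',W,s_3]\,],
\]
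where $s_1,s_2,s_3$ are leaves. Let $x_i=\mathbb{E}\,p_\tau(s_i)$, so that
$x_1+x_2+x_3\le1$.

Replace $s_1$ by a second copy of $W$. The four subtrees around the former neighbor of $s_1$
partition the leaves, and we apply~\eqref{eq:tree} to each of them. Contracting either copy
of $W$ gives $\tau$ with the leaf $s_1$. Contracting $F$ gives $F'\,|\,A_3$ with the leaf
$\circ$, and contracting the fourth subtree gives $F\,|\,A_1$ with the leaf $\circ$. The
same applies to $s_3$. If instead we replace $s_2$ by a second copy of $U$, the four
contractions give $\tau$ twice, $F\,|\,A_2$ and $F'\,|\,A_2$. Taking expectations,
\[
1\le2x_1+q_1+q_3,\qquad 1\le2x_2+2q_2,\qquad 1\le2x_3+q_1+q_3 .
\]
The sum is $3\le2+2(\frac17+\frac17+\frac16)=2+\frac{19}{21}$, a contradiction.

It remains to check the sizes. Every tree used has between $87u+69\ge\alpha$ and $173u+137$
leaves. The choice of $u$ gives $87u\le\alpha+104$, so $173u+137\le\beta$.
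\end{proof}

\section{Algorithms}

We first describe duplication as an operation on a tree (Section~\ref{sec:tree}) and give a
building block that penalizes it (Section~\ref{sec:descend}). We then construct
duplication-proof rules (Section~\ref{sec:rule}) and turn them into distributed algorithms
(Section~\ref{sec:alg}).

Throughout this section, $G=(V,E)\in\G_\Delta[\alpha,\beta]$ is the graph that the agents
see, $N=|V|$, and $\beta\le2\alpha-3$. We write $h=\alpha-1$ for the least possible number
of honest agents. Thus $h<N<2h$.

\subsection{The Cut Tree}\label{sec:tree}

At least $\Delta$ edges leave every nonempty proper subset of $V$. Call a set \emph{tight}
if exactly $\Delta$ edges leave it. Forgeable sets are tight, and so is the complement of a
tight set.

\begin{lemma}\label{lem:tight}
A tight set $T$ induces a connected subgraph. If both $T$ and $V\setminus T$ have at least
two nodes, the edges leaving $T$ form a matching.
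\end{lemma}
\begin{proof}
Two components would send at least $2\Delta$ edges out of $T$. For the second claim, each
node of $T$ has at least $\Delta-|T|+1$ edges leaving $T$. So $|T|(\Delta-|T|+1)\le\Delta$,
which for $|T|\ge2$ forces $|T|\ge\Delta$. If the leaving edges had fewer than $\Delta$ ends
in $T$, deleting these ends would disconnect $G$. The same holds for $V\setminus T$.
\end{proof}

Two sets \emph{cross} if each of them, and its complement, meets both the other set and its
complement. A \emph{branch} is a tight set that no tight set crosses. Singletons are
branches. We use the classical fact~\cite{Bun} that a family of pairwise non-crossing
bipartitions of $V$, which includes those that split off one element, corresponds
bijectively to the edges of a unique tree with leaf set $V$ and no vertex of degree two. For
the bipartitions given by branches, we call this tree the \emph{cut tree} of $G$.

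Inner vertices of the cut tree are \emph{junctions}. Deleting a junction $y$ partitions $V$
into the \emph{branches at $y$}. A junction is \emph{inside} a branch $Z$ if it lies on the
side of $Z$ of the corresponding tree edge. In that case, one of the branches at this
junction contains $V\setminus Z$. The \emph{children} of a non-singleton branch are the
maximal branches properly contained in it. There are at least two, and they partition it.

\begin{lemma}\label{lem:tree}
Every forgeable set $S$ is a branch at a junction of degree at least $\Delta+1$. The cut
tree of $G/S$ is obtained from that of $G$ by replacing the subtree of $S$ with the leaf $s$.
\end{lemma}
\begin{proof}
Suppose that a tight set $T$ crosses $S$. The graph $G-S=(G/S)-s$ is $(\Delta-1)$-connected,
so at least $\Delta-1$ edges join $T\setminus S$ to $V\setminus(S\cup T)$. Let $e$ be the
number of edges between $S\cap T$ and $S\setminus T$. Counting the edges that leave these
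two sets gives $\Delta+2e\ge2\Delta$. So at least $\Delta-1+\Delta/2$ edges leave $T$, which
is more than $\Delta$ because $\Delta\ge3$. Hence $S$ is a branch.

The tight sets of $G/S$ correspond to the tight sets of $G$ that contain or avoid $S$. Any
other tight set of $G$ does not cross $S$, so it or its complement lies within $S$. It
therefore crosses no set that contains or avoids $S$. Thus the branches of $G/S$ correspond
to the branches of $G$ that contain or avoid $S$, which proves the claim about the trees.

Finally, let $y$ be the junction adjacent to $s$ in the cut tree of $G/S$. Every other
branch at $y$ receives at most one edge from $s$. For a singleton this holds because $G/S$
is simple, and otherwise it follows from Lemma~\ref{lem:tight}. So there are at least
$\Delta$ other branches at $y$.
\end{proof}

This lemma fails in a ring, where forgeable arcs do cross.

\subsection{The \Descend{} Building Block}\label{sec:descend}

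Let $\F$ be a nonempty family of disjoint branches. If $\F$ contains singletons, then
$\Descend(\F)$ returns one of them, uniformly at random. Otherwise it picks a uniformly
random member of $\F$ and calls itself on the children of that member. Let $q_G(\F,S)$ be
the probability that the returned node is in $S$. We use the same name for a family in $G$
and for its image in $G/S$.

\begin{lemma}\label{lem:descend}
Let $S$ be forgeable, with $|S|\ge2$ and $S\subseteq P\in\F$. Then
\[
q_G(\F,S)\le\frac1k\,q_{G/S}(\F,s),
\]
where $k=|\F|$ if $S=P$, and $k=\Delta$ otherwise.
\end{lemma}
\begin{proof}
Let $S=P$. If $\F$ contains a singleton, the left side is $0$. If not, the left side is
$1/|\F|$, while in $G/S$ the node $s$ is the only singleton and is returned with probability
$1$.

Now let $S\ne P$, and let $Z\subseteq P$ be the branch of which $S$ is a child. The
contraction changes neither the number of members nor the singletons of any family met on
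the way to $Z$. So the descent reaches the children of $Z$ with the same probability in both
graphs. By Lemma~\ref{lem:tree} there are at least $\Delta$ such children, and the first
case applies to them.
\end{proof}

\subsection{Choosing Where to Descend}\label{sec:rule}

Call a junction \emph{central} if every branch at it has fewer than $h$ nodes. There are at
least $h$ honest agents, so a central junction is never inside the fake set.

\begin{definition}[Frame]
A \emph{frame} at a junction $y$ is a partition of $V$ into three \emph{marked} branches and
a nonempty \emph{group} of further branches, formed as follows.
\begin{itemize}
\item If $y$ has degree at least $4$, mark three branches at $y$. The other branches at $y$
form the group. The frame is \emph{sorted} if no group member is larger than a marked branch.
\item If $y$ has degree $3$, mark two branches at $y$ and one child of the third. The other
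children of the third branch form the group. The frame is \emph{sorted} if the third branch
is a smallest branch at $y$ and its marked child is a largest child.
\end{itemize}
The \emph{score} of a frame is the total size of its two smallest marked branches.
\end{definition}

Singletons are forgeable, so by Lemma~\ref{lem:tree} no branch at a junction of degree $3$
is a singleton, and the second case is well defined. Note that duplication within a group
member does not change the score of the frame.

Ties are broken by a uniformly random \emph{priority} order on all frames. The \emph{top
frame} is the frame of highest priority among those of maximum score. The \emph{standard
frame} at $y$ is the sorted frame at $y$ of highest priority. We denote its group by $\F_y$
and the sizes of its marked branches by $X_y\ge B_y\ge C_y$. Thus $X_y$ and $B_y$ are the
sizes of the two largest branches at $y$, and every member of $\F_y$ has size at most $C_y$.

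We would like to descend from the group of the top frame. However, a cheater can plant a
frame of high score inside its fake set. When the top frame is not at a central junction we
must start elsewhere, and a cheater may try to provoke exactly this. The next definition
covers the branches that could profit from it. They will receive their probability in
advance.

\begin{definition}[Insured Branch]
A member $P$ of $\F_y$ is \emph{insured at $y$} if
\[
X_y<h,\qquad N-|P|-B_y\ge h,\qquad N-|P|-X_y\ge h/2 .
\]
\end{definition}

\begin{lemma}\label{lem:two}
At most two junctions have an insured branch.
\end{lemma}
\begin{proof}
Let $y$ be such a junction, and note that it is central. Fix a largest branch at $y$ and let
$Q_y$ be its complement, so that $|Q_y|>h/2$. The complement of any other branch at $y$ has
size at least $N-B_y>h$, so no junction inside such a branch is central.

Hence any two junctions with insured branches lie inside each other's fixed largest
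branches, and their sets $Q$ are disjoint. Three such junctions $y,y',y''$ would give
$X_y\ge|Q_{y'}|+|Q_{y''}|>h$, a contradiction.
\end{proof}

Suppose that the top frame is at a junction $w$ that is not central. Since $N<2h$, exactly
one branch $Z$ at $w$ has size at least $h$. The neighbor of $w$ inside $Z$ is the
\emph{fallback junction}.

\begin{lemma}\label{lem:fallback}
If $y$ is the fallback junction, then every member of $\F_y$ is insured at $y$.
\end{lemma}
\begin{proof}
Let $M=V\setminus Z$, which is a branch at $y$. The marked branches of the top frame lie in
three different branches at $w$, so two of them lie in $M$. The maximum score is therefore
at most $|M|$, and in particular $B_y+C_y\le|M|$. So $M$ is the largest branch at $y$, and
$X_y=|M|\le N-h<h$.

Let $P\in\F_y$. Then $N-|P|-B_y\ge N-C_y-B_y\ge N-|M|\ge h$. Also, $P$ and the two smaller
marked branches at $y$ are disjoint subsets of $Z$, and $P$ is a smallest of the three.
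Hence $N-|P|-X_y=|Z|-|P|\ge2h/3$.
\end{proof}

\begin{algorithm}[ht]
\caption{The election rule for $\Delta\ge5$}\label{alg:rule}
\begin{enumerate}
\item Draw the priority order.
\item If the top frame is at a central junction, let $\F^*$ be its group. Otherwise let
$\F^*=\F_y$, where $y$ is the fallback junction.
\item Select at most one junction, so that each junction with an insured branch is selected
with probability $1/3$. If $y$ is selected, run $\Descend(\F_y)$, and elect the result if it
lies in a branch insured at $y$.
\item If nobody has been elected, elect the result of $\Descend(\F^*)$.
\end{enumerate}
\end{algorithm}

By Lemma~\ref{lem:two}, Step 3 of Algorithm~\ref{alg:rule} is well defined, and Step 4 is
reached with probability at least $1/3$ under every priority order. The rule depends only on
the cut tree. In particular it is fair on every graph whose minimum cuts all isolate a single
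node, since the tree is then a star.

\begin{theorem}\label{thm:rule}
If $\Delta\ge5$ and $\beta\le2\alpha-3$, then Algorithm~\ref{alg:rule} is a
duplication-proof rule.
\end{theorem}
\begin{proof}
Let $S$ be forgeable, and let $H=G/S$ have at least $\alpha$ nodes, so that
$|V\setminus S|\ge h$. We may assume $|S|\ge2$.

By Lemma~\ref{lem:tree}, the junctions of $H$ are the junctions of $G$ that are not inside
$S$, and $S$ is not a branch at a junction of degree $3$. So the frames of $H$ correspond to
the frames of $G$ at those junctions. Passing from $G$ to $H$ increases no score, and keeps
central junctions central. Fix a priority order for $G$ and use its restriction for $H$. The
restriction of a uniform order is uniform, so it suffices to prove~\eqref{eq:dp} for these
fixed orders.

\emph{Duplication costs a factor of three.}
Consider a frame of $G$ at a central junction $y$, whose group $\F$ has a member that meets
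$S$. Since $y$ is not inside $S$, the set $S$ lies within one branch at $y$, and within one
child of that branch if $y$ has degree $3$. Thus $S\subseteq P$ for some $P\in\F$. If $S=P$,
then Lemma~\ref{lem:tree} gives $|\F|\ge\Delta-2\ge3$. By Lemma~\ref{lem:descend},
\begin{equation}\label{eq:three}
q_G(\F,S)\le\tfrac13\,q_H(\F,s).
\end{equation}

\emph{Insurance survives the contraction.}
Suppose that in $G$ a branch $P$ insured at $y$ meets $S$, and hence contains it. The
contraction shrinks $P$ and leaves the rest of the standard frame unchanged, so this frame is
sorted in $H$. In $H$ the image of $P$ has size less than $C_y$, and if $y$ has degree $3$,
the branch at $y$ that contains it is the unique smallest one. Hence every frame at $y$ that
is sorted in $H$ is also sorted in $G$, and the standard frame is the same in both graphs.
The quantities $X_y$, $B_y$ and $N-|P|$ do not change, so the image of $P$ is insured at $y$
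in $H$.

Let $Y$ be the set of junctions of $G$ at which some insured branch meets $S$. Let $\rho_G$
and $\rho_H$ be the probabilities of reaching Step 4, and let $\F^*_G$ and $\F^*_H$ be the
families chosen in Step 2. We have shown that
\begin{align*}
p_G(S)&=\sum_{y\in Y}\tfrac13\,q_G(\F_y,S)+\rho_G\,q_G(\F^*_G,S),\\
p_H(s)&\ge\sum_{y\in Y}\tfrac13\,q_H(\F_y,s)+\rho_H\,q_H(\F^*_H,s).
\end{align*}
By~\eqref{eq:three}, each term of the first sum is at most the corresponding term of the
second. It remains to account for the last term of $p_G(S)$. There are three cases.
\begin{enumerate}
\item \emph{No member of $\F^*_G$ meets $S$.} The term is $0$.

\item \emph{A member of $\F^*_G$ meets $S$, and the top frame of $G$ is at a central
junction.} Then $S$ lies in a member of the group of the top frame. This frame keeps its
score in $H$, while no other score increases. So it is the top frame of $H$, and
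$\F^*_H=\F^*_G$. By~\eqref{eq:three} and $\rho_H\ge1/3$,
\[
\rho_G\,q_G(\F^*_G,S)\le\tfrac13\,q_H(\F^*_H,s)\le\rho_H\,q_H(\F^*_H,s).
\]

\item \emph{A member of $\F^*_G$ meets $S$, and $\F^*_G=\F_y$ for the fallback junction
$y$.} By Lemma~\ref{lem:fallback}, $y\in Y$, and Step 3 always elects somebody when it
selects $y$. So $\rho_G\le2/3$. The term of $y$ and the last term of $p_G(S)$ add up to
\[
(\tfrac13+\rho_G)\,q_G(\F_y,S)\le q_G(\F_y,S)\le\tfrac13\,q_H(\F_y,s),
\]
and the right side is the term of $y$ in the bound on $p_H(s)$.
\end{enumerate}
In all cases $p_G(S)\le p_H(s)$.
\end{proof}

A simpler rule covers the degrees $3$ and $4$, with a smaller range. It is given in
Appendix~\ref{app:small}.

\begin{theorem}\label{thm:small}
If $\Delta\ge3$ and $\beta\le(2-\frac1\Delta)(\alpha-1)$, then there is a duplication-proof
rule with rational probabilities.
\end{theorem}

\subsection{Leader Election from a Rule}\label{sec:alg}

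The agents must now sample from $p_G$ in a way that the cheater cannot bias. Suppose that the
probabilities $p_G(v)$ are rational, as they are for Algorithm~\ref{alg:rule}. For each graph
$G$ with ids, fix an integer $D$ and a map $\ell:\mathbb{Z}_D\to V$ that takes the uniform
distribution to $p_G$. Call a branch \emph{small} if it has at most $N-h$ nodes. Singletons
are small, and since $2(N-h)<N$, no two small branches cover $V$.

\begin{algorithm}[ht]
\caption{Leader Election. An agent outputs $\bot$ if any of its checks fails.}\label{alg:le}
\begin{enumerate}
\item Send your id to all neighbors. Your \emph{record} consists of your id and the set of
ids you received. Flood all records for $\beta$ rounds. Check that the records you hold,
including your own, are exactly the adjacency lists of a graph
$G\in\G_\Delta[\alpha,\beta]$. Exchange $G$ with your neighbors and check that they agree.
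\item In parallel for every small branch $M$, the agent with the least id outside $M$ draws
and stores a uniform $r_M\in\mathbb{Z}_D$. For $\beta$ rounds, this value is flooded along
the edges with both ends outside $M$. Values for $M$ that arrive on other edges are ignored.
Every other agent outside $M$ stores the first value it receives, and checks that one arrives.
\item Flood all stored pairs $(M,r_M)$ on all edges for $\beta$ rounds. Check that you hold
exactly one value for each small branch.
\item Output $1$ if you are the node $\ell(\sum_M r_M)$, and $0$ otherwise.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
If $\beta\le2\alpha-3$ and $p$ is a duplication-proof rule with rational probabilities, then
Algorithm~\ref{alg:le} is an ex-post equilibrium. It takes $O(\beta)$ rounds.
\end{theorem}
\begin{proof}
Let $H$ be the real network. The complement of a branch is connected by
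Lemma~\ref{lem:tight}. So if nobody deviates, all checks pass and the leader has
distribution $p_H$.

Let agent $s$ follow an arbitrary strategy, and let $V_0$ be the set of honest agents. If an
honest agent outputs $\bot$, the utility of $s$ is $0$. Condition on any execution of Step 1
in which no honest check fails. Since $H-s$ is connected, all honest agents hold the same
graph $G$, and it contains their true records. Let $S=V\setminus V_0$.

The record of an honest agent lists its honest neighbors and, if it is adjacent to $s$, one
\emph{extra} id. There are $\Delta$ extra ids in all, counted with multiplicity. If $S$ is
nonempty, at least $\Delta$ edges leave it, so all the extra ids belong to $S$. Hence either
$S$ is empty, or $G/S=H$. In the second case $S$ is a small branch, by Lemma~\ref{lem:tree}
and $|V_0|\ge h$.

In both cases we can fix, for each small branch $M$, an honest agent $v_M\notin M$. Let
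$r'_M$ be the value for $M$ that $v_M$ has stored at the end of Step 2, or $0$ if there is
none. In Step 3 a stored value reaches all honest agents along $H-s$. So either some honest
agent outputs $\bot$, or all of them elect the same node $v^*=\ell(\sum_M r'_M)$.

The utility of $s$ is positive only if all honest agents output $0$, which requires
$v^*\in S$. This is impossible if $S$ is empty. Otherwise $r'_S=r_S$ is drawn by an honest
agent, and in Step 2 it travels only on edges of $H-s$. No other message in that step depends
on it. It is therefore independent of the vector $(r'_M)_{M\ne S}$, and $v^*$ has
distribution $p_G$. The conditional expected utility of $s$ is at most
$p_G(S)\le p_H(s)$.
\end{proof}

\section{How Much Knowledge Does an Election Need?}\label{sec:bounds}

\paragraph{Ex-Post Equilibrium}
Theorems~\ref{thm:two}, \ref{thm:rule} and~\ref{thm:alg} give the exact range.

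\begin{theorem}\label{thm:main}
Let $\Delta\ge5$ and let $\alpha$ be feasible. Leader Election on $\G_\Delta[\alpha,\beta]$
has an ex-post equilibrium if and only if $\beta\le2\alpha-3$.
\end{theorem}

Since $\alpha\ge\Delta+1$, we have $(2-\frac1\Delta)(\alpha-1)\le2\alpha-3$. So
Theorems~\ref{thm:small} and~\ref{thm:alg} give the equilibria for $\Delta=3$ and $\Delta=4$
in Table~\ref{tbl}.

\paragraph{Uniform Prior}
A cheater that does not know $n$ risks exceeding $\beta$, and this risk might be expected to
widen the range. For $\Delta\ge5$ and $\alpha\ge16$ it adds at most a constant, even if the
algorithm is designed for one particular prior. The next two theorems are proved in
Appendix~\ref{app:prior}.

\begin{theorem}\label{thm:prior}
Let $\Delta\ge3$, let $\alpha\ge16$ be feasible, and let $\beta\ge2\alpha+6$. Then no
algorithm is an equilibrium under a uniform prior, for any choice of the distributions
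$\sigma_n$.
\end{theorem}

In the terms of~\cite{ARS}, the bound of Leader Election on $\G_\Delta$ thus satisfies
$2\alpha-3\le f(\alpha)\le2\alpha+5$ for $\Delta\ge5$ and feasible $\alpha\ge16$.

\paragraph{Agents That Prefer Not to Lead}
The model of~\cite{ARS} also allows an agent whose utility is $1$ exactly when the output is
legal and its own output is $0$. Such an agent might duplicate in order to lower its chance
of being elected. Under a uniform prior the risk outweighs the gain.

\begin{theorem}\label{thm:zero}
Under the assumptions of Theorem~\ref{thm:alg} and any uniform prior, an agent that prefers
not to lead cannot gain by deviating from Algorithm~\ref{alg:le}.
\end{theorem}

\section{Discussion}

The need to know $n$ almost exactly is not inherent in Leader Election. In a
$\Delta$-regular, $\Delta$-connected network with $\Delta\ge5$, it is enough to know that the
honest agents outnumber the fake ones. There are two costs. Different positions in the network
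may have different chances, although an agent whose position is uniformly random is still
elected with probability $1/n$. The agents must also know that the network belongs to
$\G_\Delta$, just as algorithms for rings assume a ring.

Several questions remain open:
\begin{enumerate}
\item What are the exact ranges for $\Delta=3$ and $\Delta=4$? For ex-post equilibrium with
$\Delta=3$, the best ratio $\beta/\alpha$ lies asymptotically between $5/3$ and $173/87$. For
$\Delta=4$ we do not know whether it is $2$.
\item Is a range of linear width possible for all $3$-connected networks? When the degrees
vary, forgeable sets can cross and Lemma~\ref{lem:tree} no longer applies.
\item What range is possible against coalitions of duplicating agents?
\end{enumerate}

\appendix

\section{A Rule for Every Degree}\label{app:small}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Consider all pairs $(y,P)$, where $P$ is a branch at the junction $y$. The \emph{value} of
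the pair is the total size of the branches at $y$ that remain after removing $P$ and a
largest one of the others. The rule picks a pair of maximum value, breaks ties by a uniformly
random priority order, and elects the result of $\Descend(\{P\})$.

Let $S$ be forgeable, with $|S|\ge2$ and $N-|S|\ge h$. Then
$|S|\le\beta-h\le(1-\frac1\Delta)h$. At a junction inside $S$, some branch has size at least
$N-|S|$, so every pair there has value less than $|S|$.

Now let $x$ be the junction at which $S$ is a branch, and let $P'$ be a smallest one of the
at least $\Delta$ other branches at $x$. If $S$ is counted in the value of $(x,P')$, this
value is at least $|S|$. Otherwise the value is
\[
N-|S|-|P'|\ge(1-\tfrac1\Delta)(N-|S|)\ge(1-\tfrac1\Delta)h\ge|S| .
\]
Hence the junction of the chosen pair $(y,P)$ is not inside $S$, and $P$ either avoids or
contains $S$. In the first case no node of $S$ is elected. In the second case, contracting
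$S$ preserves the value of $(y,P)$ and increases no other value. So the same pair is chosen
in $G/S$ under the restricted priority order, and Lemma~\ref{lem:descend}
gives~\eqref{eq:dp}.
\end{proof}

\section{The Uniform Prior}\label{app:prior}

In this appendix, $m$ denotes the number of feasible sizes in $[\alpha,\beta]$.

\subsection{No Equilibrium From $2\alpha+6$ On}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
The feasible sizes from $\alpha$ on are $\alpha,\alpha+c,\alpha+2c,\dots$, where
$c\in\{1,2\}$. Call such a size \emph{low} if it is at most $\beta/2+1$, and let $x$ be the
number of low sizes. Since $\beta\ge2\alpha+6$, we have $x\ge3$. Since
$\alpha+cx>\beta/2+1$, we have $m\le(\beta-\alpha)/c+1<\alpha+2x$. The position of an agent
is uniform, so its expected utility from following the algorithm, averaged over its id, is at
most
\[
\frac1\alpha<\frac1m\Big(1+\frac{2x}{\alpha}\Big)
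\le\frac1m\Big(\frac x3+\frac x8\Big)=\frac{22}{48}\cdot\frac xm .
\]

Consider the following deviation of agent $s$ in the real network $H$. It draws a network
$H'$ with a position $s'$, ids and ports from the prior, conditioned on a low size. It
emulates $H'-s'$, joining its own $i$-th link to the $i$-th link of $s'$, and outputs $1$.

With probability $x/m$ the size of $H$ is low as well. Given this, each side has at most
$\beta/2$ nodes, so the two sides have disjoint ids with probability at least
$1-\beta^2/(4L)\ge23/24$. Condition on both events. By Lemma~\ref{lem:glue}, the algorithm
runs on a graph of $\G_\Delta[\alpha,\beta]$ and elects exactly one leader. The two sides are
exchangeable, so the leader is on the emulated side with probability $1/2$. The expected
utility of the deviation is thus at least $\frac{23}{48}\cdot\frac xm$, and for some id of
$s$ it is profitable.
\end{proof}

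\subsection{Agents That Prefer Not to Lead}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Following the algorithm gives such an agent $s$ an expected utility of at least
$1-1/\alpha$. Condition on the ids that $s$ sends in the first round, which it chooses
knowing only its own id. We use the notation of the proof of Theorem~\ref{thm:alg}.

Suppose that $s$ sends the same id $t$ on all links, and that Step 1 succeeds. Then $t$ is
not the id of an honest agent, because that agent's record would need $\Delta$ extra ids. So
$t\in S$, and all edges of $t$ leave $S$. Since $S$ is connected, $S=\{t\}$. Then $v^*$ is
honest with probability $1-p_H(s)$, and $s$ gains nothing.

Suppose instead that $s$ sends two different ids. With probability $1/m$, the real size is
the largest feasible one in $[\alpha,\beta]$. Step 1 can then succeed only if $|S|\le1$, and
since the ids differ, only if $S$ is empty. This requires the id sent on the first link to
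belong to an honest agent, which has probability at most $(\beta-1)/(L-1)\le1/\alpha$. As
$m\le\alpha-2$, the algorithm fails with probability at least $(1-1/\alpha)/m>1/\alpha$. So
the expected utility of $s$ is less than $1-1/\alpha$.
\end{proof}

\end{document}
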